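# Berry–Esseen bounds for detecting and dating structural breaks in functional time series

Claude

*Autonomous unpublished manuscript*

**Abstract**

The fully functional CUSUM detector of Aue, Rice and Sönmez (2018) is calibrated by a limit theorem. This paper determines the polynomial order of the error in that theorem. For weakly dependent errors with $p>2$ moments and rapidly decaying dependence, the Kolmogorov distance to the limit is $O(n^{-(\min\{p,3\}-2)/2+\epsilon})$ for every $\epsilon>0$, and the exponent cannot be improved. The long-run covariance operator may be any covariance operator of infinite rank, with no condition on the decay or spacing of its eigenvalues. The same accuracy is obtained for the power function, uniformly over all break functions. With four moments, the joint distribution of the detector and the break date estimator is approximated at the rate $n^{-1/2+\epsilon}$, under both the null hypothesis and local alternatives.

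**Keywords:** Berry–Esseen bound; Change-point analysis; Functional time series; Heavy tails; Structural breaks

**MSC 2020:** Primary: 62R10, 60F17; Secondary: 62M10, 62E17

## 1 Introduction

This paper is concerned with the accuracy of the large-sample approximations used to detect and date a mean break in a sequence of curves. The first procedures for this problem, such as that of Berkes et al. (2009), projected the curves onto a few principal components. Sharipov et al. (2016) and Aue et al. (2018) worked with the norm of the entire CUSUM process instead. Theorems 2.1 and 2.5 of the latter paper give the null limits of the detector and the break date estimator for the $L^p$-$m$-approximable errors of Hörmann and Kokoszka (2010). They rest on the invariance principle of Jirak (2013) and contain no error bound.

A bound can be derived by coupling the whole CUSUM process with a Brownian bridge, but much is lost in this way. With $p$ moments, the scaled partial sums can have jumps of order close to $n^{1/p-1/2}$. In infinite dimensions, the accuracy of a coupling also depends on the decay of the eigenvalues; see Götze and Zaitsev (2011). Kutta and Kokoszka (2025) obtained a Prokhorov bound of order $n^{-\tau}$, with unspecified $\tau>0$, for Hölder-type mixing curves with more than four moments.

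The closest earlier result is Theorem 3.1 of Bücher and Decker (2026). It bounds the Kolmogorov distance for the detector, away from the origin, by $n^{-c}$ times a logarithmic factor, and it covers many series simultaneously. It assumes $\beta$-mixing, exponential tails and two-sided polynomial bounds on the eigenvalues, and $c$ depends on those bounds.

Optimal rates are known for simpler statistics. Nagaev (1970) obtained the order $n^{-1/2}$ for boundary crossings of scalar random walks, and Zalesskii et al. (1989) obtained it for the norm of one sum of independent Hilbert space variables. Jirak (2018) treated one sum of dependent variables, requiring $9/2$ moments for nonlinear processes.

Here it is shown that the classical Berry–Esseen exponent survives when infinite dimension, nonlinear serial dependence, maximization over time and minimal moments are all present. A bound for the break date estimator is also given. The proofs rest on three observations.

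1. The maximum can be located by inspecting the norm of the CUSUM process at very few adaptively chosen times.
2. At these times, a shift in an arbitrary direction of $L^2[0,1]$ can be offset in a fixed number of Gaussian coordinates.
3. A large observation can be spread over a time span proportional to its squared norm, at a total cost of the order of the Lyapunov ratio.

The bisection behind the first observation is borrowed from algorithms for maximizing a Brownian path; see Calvin et al. (2017) and Grill et al. (2018). Gaussian interpolation combined with a recursive inequality for the Kolmogorov distance follows Götze (1991) and Chernozhukov et al. (2023). Nested dependence neighborhoods are standard in Stein's method; see Chen and Shao (2004).

Section 2 states the results and Section 3 lists what remains open. The proofs are in Section A, and three auxiliary lemmas are in Section B.

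## 2 Main results

Let $H=L^2[0,1]$, with norm $\|\cdot\|$ and inner product $\langle\cdot,\cdot\rangle$. The observations follow the model
$$X_i=\mu+\delta\mathbb 1\{i>k^*\}+\varepsilon_i,\qquad i=1,\dots,n, \tag{2.1}$$
where $\mu,\delta\in H$ and $1\le k^*\le n$. Both $\delta$ and $k^*$ may depend on $n$. The null hypothesis is $H_0\colon\delta=0$.

**Assumption 2.1.** *For some $p>2$ and $\rho>1$:*

*(a) $\varepsilon_i=\Psi(e_i,e_{i-1},\dots)$ for a measurable $H$-valued map $\Psi$ and iid innovations $(e_i\colon i\in\mathbb Z)$, with $E\varepsilon_0=0$ and $E\|\varepsilon_0\|^p<\infty$;*

*(b) $\nu_\ell=(E\|\varepsilon_0-\varepsilon_{0,\ell}\|^p)^{1/p}=O(\ell^{-\rho})$, where $\varepsilon_{i,\ell}$ arises from $\varepsilon_i$ on replacing $e_{i-\ell},e_{i-\ell-1},\dots$ by independent copies.*

The series $C=\sum_{\ell\in\mathbb Z}E[\varepsilon_0\otimes\varepsilon_\ell]$ then converges in trace norm. Let $\lambda_1\ge\lambda_2\ge\cdots$ and $\phi_1,\phi_2,\dots$ be its eigenvalues and orthonormal eigenfunctions.

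**Assumption 2.2.** *$C$ has infinite rank.*

The CUSUM process, the detector and the break date estimator are
$$S^0_{n,k}=\frac1{\sqrt n}\Big(\sum_{i=1}^kX_i-\frac kn\sum_{i=1}^nX_i\Big),\qquad T_n=\max_{1\le k\le n}\|S^0_{n,k}\|^2,\qquad \hat k_n^*=\min\{k\colon\|S^0_{n,k}\|^2=T_n\}.$$
With $\theta=k^*/n$ and independent standard Brownian bridges $W_\ell^0$, let
$$\Gamma(y)=\sum_{\ell=1}^\infty\sqrt{\lambda_\ell}\,W^0_\ell(y)\phi_\ell-\sqrt n\,(\min\{y,\theta\}-y\theta)\,\delta,\qquad y\in[0,1].$$
Put $T=\sup_y\|\Gamma(y)\|^2$ and let $\Xi$ be the smallest maximizer. Under $H_0$, $T=\sup_y\sum_\ell\lambda_\ell W_\ell^0(y)^2$ is the limit in Theorem 2.1 of Aue et al. (2018). Finally, write
$$\gamma_q=\frac{\min\{p,q\}-2}{2},\qquad q=3,4 .$$

### 2.1 Rate of convergence for the structural break detector

**Theorem 2.1.** *There is a constant $c_p$, depending only on $p$, such that under model (2.1) and Assumptions 2.1 and 2.2,*
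$$\sup_{r\ge0}\big|P(T_n\le r^2)-P(T\le r^2)\big|=O\big(n^{-\gamma_3+c_p/\sqrt\rho}\big), \tag{2.2}$$
*uniformly in $k^*$ and in all $\delta$ with $n\|\delta\|^2\le n^{1/\rho}$. In particular, (2.2) holds under $H_0$.*

If $\nu_\ell$ decays faster than every power, the bound is $O(n^{-\gamma_3+\epsilon})$ for every $\epsilon>0$. This covers functional autoregressive and GARCH-type processes under the usual contraction conditions, for which the decay is geometric. Three moments then give $O(n^{-1/2+\epsilon})$.

For a fixed critical value, no restriction on $\delta$ is needed.

**Corollary 2.1.** *Let Assumptions 2.1 and 2.2 hold, fix $r>0$ and $\theta_0\in(0,1)$, and let $k^*=\lfloor\theta_0n\rfloor$. Then*
$$\sup_{\delta\in H}\big|P(T_n>r^2)-P(T>r^2)\big|=O\big(n^{-\gamma_3+c_p/\sqrt\rho}\big).$$

### 2.2 Rate of convergence for the break date estimator

A break is usually dated only after the test has rejected, which makes the joint law of $T_n$ and $\hat k_n^*$ the relevant object. The next result quantifies Theorem 2.5 of Aue et al. (2018) and extends it to this joint law and to local alternatives.

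**Theorem 2.2.** *Under the conditions of Theorem 2.1, and with the same uniformity,*
$$\sup_{r\ge0,\ 0\le y\le1}\big|P(T_n\le r^2,\ \hat k^*_n/n\le y)-P(T\le r^2,\ \Xi\le y)\big|=O\big(n^{-\gamma_4/2+c_p/\sqrt\rho}\big).$$

For $p\ge4$ the leading exponent is $\gamma_4/2=1/2$.

### 2.3 Sharpness of the exponents

**Theorem 2.3.** *Let $C$ be any covariance operator of infinite rank and let $H_0$ hold.*

*(a) For iid Gaussian errors with covariance $C$, the left-hand side of (2.2) is at least a positive multiple of $(n\log n)^{-1/2}$ for all large $n$.*

*(b) If $2<p<3$ and $\gamma>\gamma_3$, there are iid centered errors with covariance $C$ and finite $p$th moment for which it is at least $n^{-\gamma}$ for all large $n$.*

Thus the leading exponent is optimal in Theorem 2.1 for all $p>2$, and in Theorem 2.2 for all $p\ge4$.

## 3 Conclusions

Under rapidly decaying dependence, the convergence exponent of the fully functional detector is determined by the number of moments, and the spectrum enters only through constants.

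Several questions are left open.

- The factor $n^\epsilon$ is not removed.
- The constant $c_p$ is not optimized, so the bounds are informative only for large $\rho$.
- Theorem 2.2 is not claimed to be sharp for $p<4$.
- The proofs use Assumption 2.2 only through $\lambda_D>0$ for one $D$ of order $\rho$, but operators of small rank are not covered.
- The error caused by estimating the eigenvalues is not studied.

## A Proofs

### A.1 Notation and preliminary constructions

It may be assumed that $p\le4$. It may also be assumed that $\rho$ exceeds a constant depending on $p$, because otherwise the claims are trivial for large $c_p$. Let
$$\eta=(3/\rho)^{1/2},\qquad B=n^\eta,\qquad L=n^{\eta^2},\qquad m=\lceil L\rceil,\qquad u_0=n^{-1/2}B^{5/(p-2)}.$$
The letter $c$ denotes positive exponents that depend only on $p$ and may change from line to line. Since $\eta$ is small, each of the finitely many powers $L^c$ below is at most $B^{1/2}$, each $B^c$ is at most $n^{\gamma_4/10}$, and $u_0\le n^{-2/5}$.

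The notation $X\prec Y$ means $X\le B^cY$ for large $n$. Constants that depend on the law of the errors or on $\rho$ are absorbed into a factor $L$. An event is *exceptional* if its probability is $O(n^{-A})$, where $A$ is a sufficiently large absolute constant. Let $D=\lceil(A+1)/\eta^2\rceil$, let $\Pi$ be the projection onto the span of $\phi_1,\dots,\phi_D$, and let $Q=1-\Pi$.

For $h\in H^n$ and an integer interval $I=(l,l']$, write
$$h(I)=\sum_{j\in I}h_j,\qquad |I|=\frac{l'-l}n,\qquad u_I=\sqrt{|I|}+u_0,\qquad (\mathcal Bh)_k=h((0,k])-\frac knh((0,n]).$$
For a path $\omega=(\omega_0,\dots,\omega_n)$, put $\Delta_I\omega=\omega_{l'}-\omega_l$. The sequence with $v$ in position $i$ and zeros elsewhere is $v\mathbf 1_i$. Set $\beta_k=\min\{k,n-k\}/n$.

**Truncation.** Let $\varepsilon_i'=E[\varepsilon_i\mid e_i,\dots,e_{i-m+1}]$, which is within $\nu_m$ of $\varepsilon_i$ in $L^p$. Let $x_i$ be the centered version of $n^{-1/2}\varepsilon'_i\mathbb 1\{\|\varepsilon_i'\|\le\sqrt nB^{-3}\}$. Then
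$$\|x_i\|\le2B^{-3},\qquad E\|x_i\|^q=O(n^{-\min\{p,q\}/2})\quad(q\ge2),\qquad nE\big[\|x_i\|^2\mathbb 1\{\|x_i\|>u_0\}\big]\le B^{-4}. \tag{A.1}$$
Let $b_j=n^{-1/2}\delta\mathbb 1\{j>k^*\}$, so that $\|b(I)\|\le L|I|$. Since $\mathcal B$ annihilates constants, Markov's inequality shows that, outside an event of probability $\prec n^{-\gamma_3}$,
$$\max_k\|S^0_{n,k}-(\mathcal B(b+x))_k\|\le n^{-1/2}. \tag{A.2}$$

Let $g_1,\dots,g_n$ be iid $N(0,C/n)$ and independent of the innovations. For every bounded bilinear form $\Lambda$,
$$\Big|\sum_{|j|<m}E\Lambda(x_0,x_j)-E\Lambda(g_1,g_1)\Big|\prec\|\Lambda\|n^{-1-\gamma_3}. \tag{A.3}$$
Indeed, $nE\Lambda(g_1,g_1)=\sum_jE\Lambda(\varepsilon_0,\varepsilon_j)$, and the $j$th term is $O(\|\Lambda\|\nu_{|j|})$. Dropping the terms with $|j|\ge m$ and passing to $\varepsilon'$ changes this sum by $O(\|\Lambda\|m^{1-\rho})=O(\|\Lambda\|n^{-2})$. Truncation changes each remaining term by $O(\|\Lambda\|(\sqrt nB^{-3})^{2-p})$.

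**Spreading of large observations.** Call $i$ *heavy* if $\|x_i\|>u_0$. Put $\ell_i=\lceil B^4n\|x_i\|^2\rceil$ for heavy $i$ and $\ell_i=1$ otherwise, so that $\ell_i\le n/2$. Let $J_i$ be the block of $\ell_i$ consecutive integers that starts at $i$ if $i\le n/2$, and ends at $i$ otherwise. Define $\xi^i\in H^n$ by $\xi^i_j=\ell_i^{-1}x_i\mathbb 1\{j\in J_i\}$. For $t\in[0,1]$ let
$$\xi=\sum_{i=1}^n\xi^i,\qquad a^t=b+\sqrt t\,\xi,\qquad \omega^t=\mathcal B(a^t+\sqrt{1-t}\,g).$$
The path $\omega^0$ has the law of $(\Gamma(k/n))_k$.

A tilde marks objects built from an independent copy of $(x,g)$. A *local modification* of $a^t$ at $i$ is a sequence
$$a^t+\sum_{|j-i|<2m}(\alpha_j\xi^j+\tilde\alpha_j\tilde\xi^j),\qquad|\alpha_j|,|\tilde\alpha_j|\le2,$$
where $\xi^j=0$ for $j\notin\{1,\dots,n\}$.

**The functionals.** For a path $\omega$ let $Y_k=\|\omega_k\|$. Two cases are treated together, with $r,r'\in\mathbb R$.

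- *Case I.* There is one *side*, $\{0,\dots,n\}$. The maximum of $Y$ on it is $M_1$, and $f=M_1-r$.
- *Case II.* An index $k_0$ with $\beta_{k_0}\ge L^{-16}$ is fixed. The sides are $\{0,\dots,k_0\}$ and $\{k_0,\dots,n\}$, with maxima $M_1$ and $M_2$, and $f=\max\{M_1-r,\ M_2-M_1-r'\}$.

In Case II with $r'=0$, the event $\{f\le0\}$ says that the overall maximum is at most $r$ and is first attained no later than $k_0$. All bounds below are uniform in $t,r,r',k_0$.

The distance of time $i$ from being a maximizer is measured by
$$d_i=n^{-1/2}+\min_j\ \min_{k\in\text{side }j}\Big(M_j-Y_k+\sqrt{|k-i|/n}\Big).$$
Both $f$ and $d_i$ are $2$-Lipschitz in $\omega$ for the maximum norm, and $|d_i-d_{i'}|\le\sqrt{|i-i'|/n}$.

A path with $\omega_0=\omega_n=0$ is *regular* if:

- (R1) $\|\Delta_I\omega\|\le L^5u_I$ for all $I$;
- (R2) $\|\Pi\omega_k\|\ge\sqrt{\beta_k}/L$ whenever $\beta_k\ge1/B$;
- (R3) for each side $j$ and each $u\ge n^{-1/2}$, the set $\{k\in\text{side }j\colon Y_k\ge M_j-u\}$ is covered by $\prec1$ blocks of at most $nu^2$ consecutive integers.

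Properties (R1) and (R2) imply
$$\frac1{2L}\le\max_kY_k\le2L^5,\qquad M_j\ge L^{-9},\qquad Y_k\ge L^{-10}\ \Rightarrow\ \beta_k\ge L^{-32}\ \Rightarrow\ \|\Pi\omega_k\|\ge L^{-17}. \tag{A.4}$$
Property (R3) gives $\#\{i\colon d_i\le u\}\prec nu^2$. Summing over dyadic $u$ shows that on regular paths
$$\sum_{i=1}^nd_i^{-2}\prec n. \tag{A.5}$$
By Lemma B.1, all paths used below are regular outside an exceptional event.

### A.2 Proof of Theorems 2.1 and 2.2

The proof proceeds through four lemmas. The first concerns the following search, which is run separately on each side.

Generation zero consists of the interval spanned by the side, and $Y$ is inspected at its two endpoints. At the start of each generation, let $\hat M$ be the largest value inspected so far on that side. An interval $I=(l,l']$ of this generation is bisected if
$$l'-l\ge2\qquad\text{and}\qquad Y_l\ge\hat M(1-L^{15}u_I).$$
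In that event $Y$ is inspected at $\lfloor(l+l')/2\rfloor$, and the two halves join the next generation.

Let $\mathcal S$ be the set of inspected indices other than $0$ and $n$. It cuts $(0,n]$ into intervals, and $I_i$ denotes the one containing $i$. For every fixed set $S$, the event $\{\mathcal S=S\}$ depends only on $Y_S=(Y_k)_{k\in S}$ and is invariant under rescaling of $Y$.

**Lemma A.1.** *On a regular path:*

*(a) every maximizer on a side belongs to $\mathcal S$;*

*(b) $\#\mathcal S\prec1$;*

*(c) $\beta_k\ge L^{-32}$ for all $k\in\mathcal S$;*

*(d) $d_i\prec\sqrt{|I_i|}$, and in Case I also $\sqrt{|I_i|}\prec d_i$.*

*Proof.* The first interval is bisected because $L^{15}u_I\ge1$. From then on $\hat M\ge L^{-9}$ by (R2). If $I=(l,l']$ with $l'-l\ge2$ is not bisected, then (R1) gives $Y_k\le\hat M-u_I$ for $l\le k\le l'$. This proves (a). In Case I it also gives $\sqrt{|I_i|}\le n^{-1/2}+M_1-Y_i\prec d_i$, where the last step uses (R1).

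It follows that a maximizer has either been inspected already or lies in an interval of the current generation. Lengths within one generation differ by a factor of at most two, so $\hat M\ge M_j-2L^5u_I$. Every bisected $I=(l,l']$ therefore satisfies $M_j-Y_l\prec\sqrt{|I|}$. Applied to the parent of $I_i$, this completes (d). By (R3), only $\prec1$ intervals are bisected in each of the $O(\log n)$ generations, which is (b).

Claim (c) is clear for $k_0$ and for the first midpoint on each side. A later midpoint $k$ of $I$ satisfies $|I|\le3\beta_k$. If $\beta_k<L^{-32}$, then $L^{15}u_I\le1/2$ and $Y_l\le4L^{-11}<\hat M/2$, so $I$ is not bisected. $\square$

Fix $s\in[n^{-1/2},L^{-2}]$ and $\sigma\in[s,1]$. No exponent $c$ below depends on these choices. Let $\Phi$ be smooth and nonincreasing, with $\Phi=1$ on $(-\infty,0]$, $\Phi=0$ on $[s,\infty)$ and $|\Phi'|\le2/s$. For $a\in H^n$ define
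$$F(a)=E_g\Phi(f(\omega)),\qquad\omega=\mathcal B(a+\sigma g),$$
where $E_g$ integrates over $g$ only. Put
$$\kappa=\begin{cases}|f|+\sigma&\text{in Case I},\\ |f|+s&\text{in Case II},\end{cases}\qquad\qquad\chi(U)=\frac U{d_i+U}.$$
For $n^{-1/2}\le U\le1$, call $h\in H^n$ *$(i,U)$-local* if $\sum_j\|h_j\|\prec U$ and $h_j=0$ unless $|j-i|\prec nU^2$. Call it *flat* if $n\sum_j\|h_j\|^2\prec1$. In the next two lemmas it is assumed in Case I that $L^{-2}\le r\le L^6$.

**Lemma A.2.** *The function $F$ is three times continuously differentiable along finite-dimensional subspaces, and its derivatives are bounded multilinear forms growing polynomially in $a$. If $h$ is $(i,U)$-local and $h'$ is flat and $(i,U')$-local, then for $l=0,1,2$,*
$$\big|D^{l+1}F(a)[h,h',\dots,h']\big|\prec U\sigma^{-l}E_g\big[\chi(U')^l/\kappa\big]+\mathrm{Rem}. \tag{A.6}$$
*If also $\sum_jh_j=0$, a factor $\chi(U)^2$ may be inserted in the expectation. Here $\mathrm{Rem}=(n+\sum_j\|a_j\|)^{c_0}P_g(\mathcal N)^{1/2}$, the constant $c_0$ is absolute, and $\mathcal N$ is the event that $\omega$ is not regular or $\|g(I)\|>L\sqrt{|I|}$ for some $I$.*

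*Proof. Step 1: the density of the norms.* Fix $S\subset\{1,\dots,n-1\}$ and condition on $Qg$, which is independent of $\Pi g$. Write $z_k=\Pi\omega_k$ and $\bar z_k=\Pi(\mathcal Ba)_k$. For $(v_k)_{k\in S}$ in $\Pi H$, extended by $v_0=v_n=0$, let
$$|v|_S^2=\sigma^{-2}\sum_I\frac{\|C^{-1/2}\Delta_Iv\|^2}{|I|},$$
where $I$ runs over the intervals into which $S$ cuts $(0,n]$. Let $\langle\cdot,\cdot\rangle_S$ be the associated inner product.

The density of $z_S$ is proportional to $\exp(-|z-\bar z|_S^2/2)$. In polar coordinates, $(Y_k,\vartheta_k)_{k\in S}$ with $\vartheta_k=z_k/\|z_k\|$ therefore has density proportional to
$$\varrho_S=\exp\big(-\tfrac12|z-\bar z|_S^2\big)\prod_{k\in S}Y_k\big(Y_k^2-\|Q\omega_k\|^2\big)_+^{D/2-1},\qquad z_k=\big(Y_k^2-\|Q\omega_k\|^2\big)^{1/2}\vartheta_k .$$

Let dots denote derivatives with respect to $a$ in the direction $h'$, with $Y_S$, $\vartheta_S$ and $Qg$ held fixed. Put $\pi=\mathcal Bh'$ and $\tau_k=\langle Q\omega_k,\pi_k\rangle/\|z_k\|^2$. Then
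$$\begin{aligned}
\dot z_k&=-\tau_kz_k,\qquad\qquad \ddot z_k=-\Big(\frac{\|Q\pi_k\|^2}{\|z_k\|^2}+\tau_k^2\Big)z_k,\\
(\log\varrho_S)^{\cdot}&=-(D-2)\sum_{k\in S}\tau_k-\langle z-\bar z,\dot z-\Pi\pi\rangle_S,\\
(\log\varrho_S)^{\cdot\cdot}&=-(D-2)\sum_{k\in S}\Big(\frac{\|Q\pi_k\|^2}{\|z_k\|^2}+2\tau_k^2\Big)-|\dot z-\Pi\pi|_S^2-\langle z-\bar z,\ddot z\rangle_S .
\end{aligned} \tag{A.7}$$

Let $W=1$, or $W=W_k=\langle\omega_k,(\mathcal Bh)_k\rangle/Y_k$ with $k\in S$. Since $D$ is large, $W\varrho_S$ is four times continuously differentiable in $a$. For directions with $\sum_j\|h_j\|\le1$, its derivatives divided by $\varrho_S$ are bounded, simultaneously for all $S$, by a constant times an absolute power of
$$n+\sum_j(\|a_j\|+\|g_j\|)+\sum_{0<k<n}\|z_k\|^{-1}.$$
Each $z_k$ is a $D$-dimensional Gaussian vector with covariance at least $\lambda_D/(2n^2)$ times the identity. The bound thus has a second moment that is polynomial in $n+\sum_j\|a_j\|$, of absolute degree. Fubini's theorem now justifies differentiating three times under the integral sign. For every bounded Borel function $G$,
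$$\partial_{h'}^l\,E_g[G(Y_S)W]=E_g\Big[G(Y_S)\frac{\partial_{h'}^l(W\varrho_S)}{\varrho_S}\Big], \tag{A.8}$$
and likewise for mixed derivatives. The choice $S=\{1,\dots,n-1\}$, $W=1$ proves the first assertion.

*Step 2: restriction to the inspected times.* The function $\Phi\circ f$ is Lipschitz in $Y$, and $Y$ has a density. Hence
$$DF(a)[h]=\sum_kE_g[G_k(Y)W_k],\qquad G_k=\frac{\partial(\Phi\circ f)}{\partial Y_k}.$$
Here $G_k$ is a function of the side maxima and their first locations. It vanishes unless $k$ is such a location, and $\sum_k|G_k|\le4s^{-1}\mathbb 1\{0\le f\le s\}$.

Let $\hat G_k$ be the same function of the maxima over the inspected indices. By Lemma A.1(a), $G_k=\hat G_k$ on regular paths. Apply (A.8) with the set $S$ to $\mathbb 1\{\mathcal S=S\}\hat G_k$ and sum over $S$. Apply it with the full index set to $G_k-\hat G_k$. The Cauchy–Schwarz inequality on $\mathcal N$ yields
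$$D^{l+1}F(a)[h,h',\dots,h']=E_g\Big[\mathbb 1_{\mathcal N^c}\sum_kG_k(Y)\,\frac{\partial_{h'}^l(W_k\varrho_S)}{\varrho_S}\Big|_{S=\mathcal S}\Big]+O(\mathrm{Rem}). \tag{A.9}$$

*Step 3: bounds on $\mathcal N^c$ for $S=\mathcal S$.* First,
$$\sum_I\frac{\|\Delta_I\pi\|^2}{|I|}\le\sum_I\frac{\|h'(I)\|^2}{|I|}\prec\chi(U')^2. \tag{A.10}$$
To see the second inequality, take $c$ large. If $d_i\le B^cU'$, bound the sum by $n\sum_j\|h_j'\|^2\prec1$. Otherwise $d_j\ge d_i/2$ on the support of $h'$. By Lemma A.1(d), every $I$ meeting that support then has $d_i^2\prec|I|$, and the sum is $\prec U'^2/d_i^2$.

By Lemma A.1(c), $\|z_k\|\ge L^{-17}$ on $\mathcal S$, and the two outermost intervals have $|I|\ge L^{-32}$. Also $\|\pi_k\|\prec U'$ and $\|\Delta_I\omega\|\prec\sqrt{|I|}$. The formulas in (A.7) therefore give
$$\|\Delta_I\dot z\|\prec U'\sqrt{|I|}+\|\Delta_I\pi\|,\qquad \|\Delta_I\ddot z\|\prec U'^2\sqrt{|I|}+U'\|\Delta_I\pi\|.$$
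There are $\prec1$ intervals, and $U'\prec\chi(U')$ because $d_i\prec1$. Together with (A.10), this shows
$$|z-\bar z|_S\prec1,\qquad|\dot z-\Pi\pi|_S\prec\chi(U')/\sigma,\qquad|\ddot z|_S\prec\chi(U')^2/\sigma.$$
Moreover $|\partial^l_{h'}W_k|\prec UU'^l$. The integrand in (A.9) is consequently
$$\prec U\sigma^{-l}\chi(U')^l\,s^{-1}\mathbb 1\{0\le f\le s\}.$$
If $\sum_jh_j=0$, then $W_k$ vanishes identically unless $|k-i|\prec nU^2$. If such a $k$ is a maximizer, then $d_i\prec U$, which gives the additional factor $\chi(U)^2$. Since $s^{-1}\mathbb 1\{0\le f\le s\}\le2/(|f|+s)$, Case II is proved.

*Step 4: Case I.* It remains to replace the width $s$ by $\sigma$. Let $\psi(\mathcal S)\in[0,1]$ be the relevant product of factors $\chi$, with $d_i$ replaced by $\sqrt{|I_i|}$. By Lemma A.1(d), the two products agree up to a factor $B^c$ on regular paths. Define
$$N(r)=E_g\Big[\psi(\mathcal S)\,\mathbb 1\Big\{1\le\max_{k\in\mathcal S}Y_k/r\le1+L^2s\Big\}\Big].$$
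By scale invariance of the search, the part of the integrand on $\{\mathcal S=S\}$ is a fixed function of $Y_S/r$. Applying $r\,\partial/\partial r$ to the logarithm of the density of $(Y_S/r,\vartheta_S)$ gives
$$\sum_{k\in S}\Big(2+(D-2)\frac{Y_k^2}{\|z_k\|^2}\Big)-\Big\langle z-\bar z,\Big(\frac{Y_k^2z_k}{\|z_k\|^2}\Big)_{k\in S}\Big\rangle_S .$$
As in Step 3, its modulus is $\prec1/\sigma$ on $\mathcal N^c$ when $S=\mathcal S$. Hence $|N'|\le B^c\sigma^{-1}N+\mathrm{Rem}$ on $[L^{-2},2L^6]$.

Gronwall's inequality gives $N(r)\le3N(r_1)+3\,\mathrm{Rem}$ for $r\le r_1\le r+\sigma B^{-c}$. Average this over $r_1$. For a given regular path, the values of $r_1$ that contribute have measure $\prec s$, and they exist only if $|M_1-r|\prec\sigma$, that is, if $\kappa\prec\sigma$. Thus
$$s^{-1}N(r)\prec E_g[\mathbb 1_{\mathcal N^c}\psi(\mathcal S)/\kappa]+\mathrm{Rem},$$
after enlarging $c_0$. This proves (A.6). $\square$

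From now on $\sigma=\sqrt{1-t}$, and Lemma A.2 is applied only at $a^t$ and its local modifications. By Lemma B.1, the expected contributions of the terms $\mathrm{Rem}$ and of irregular paths total $O(1/n)$ if $A$ is large. They are suppressed below. Let
$$U_i=n^{-1/2}+\sum_{|j-i|<2m}(\|x_j\|+\|\tilde x_j\|),\qquad \Theta_i(\omega,U)=\frac{U\chi(U)^2}{\kappa+U}=\frac{U^3}{(\kappa+U)(d_i+U)^2}.$$
The function $\Theta_i$ increases in $U$. It changes by a factor $\prec1$ when $\omega$ is moved by $\prec U$ in the maximum norm.

Put $\Theta_i^*=\Theta_i(\omega^t,U_i)$ in Case I and $\Theta_i^*=(1+U_i/s)\Theta_i(\omega^t,U_i)$ in Case II. For $|j-i|<2m$, the sequences $\xi^j$ and $\tilde\xi^j$ are flat and $(i,U_i)$-local by construction.

**Lemma A.3.** *Let $a$ and $a+h'$ be local modifications of $a^t$ at $i$, and let $h$ be $(i,U_i)$-local. Then*
$$R(a,h')=DF(a+h')[h]-DF(a)[h]-D^2F(a)[h,h']$$
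*satisfies $|R(a,h')|\prec\sigma^{-2}E_g\Theta_i^*$.*

*Proof.* Write $U=U_i$. All paths involved are within $\prec U$ of $\omega^t$, so $\Theta_i$ may be evaluated at any of them. Taylor's formula and (A.6) with $l=2$ lead to the integrand
$$\sigma^{-2}U\chi(U)^2/\kappa=\sigma^{-2}(1+U/\kappa)\Theta_i.$$
This settles Case II. It also settles Case I when $U\le\sigma$.

In Case I with $U>\sigma$, bound the three terms of $R$ separately by (A.6) with $l\in\{0,1\}$. Since $1/\kappa\le2(U/\sigma)/(\kappa+U)$ and $U\prec\chi(U)$,
$$\frac{U\chi(U)^l}{\sigma^l\kappa}\le\frac{2U}{\kappa+U}\Big(\frac{\chi(U)}\sigma\Big)^l\Big(\frac U\sigma\Big)^{2-l}\prec\sigma^{-2}\Theta_i.\qquad\square$$

In each case define
$$\Delta=\sup_{t,r,r'}\big|P(f(\omega^t)\le0)-P(f(\omega^0)\le0)\big|.$$
Adding a constant to $f$ only changes $r$ and $r'$. Lemma B.2 therefore gives $P(|f(\omega^t)|\le v)\prec v+\Delta$ for $v\ge n^{-1/2}$. Summing over dyadic $v\ge s$ yields
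$$E[1/\kappa(\omega^t)]\prec1+\Delta/s. \tag{A.11}$$

**Lemma A.4.** *In Case I, $\Delta\prec n^{-\gamma_3}$. In Case II, $\Delta\prec n^{-\gamma_4/2}$.*

*Proof.* Let $\mathcal E(t)=E\Phi(f(\omega^t))$. In Case I with $r\notin[L^{-2},L^6]$, (A.4) gives $\mathcal E(t)-\mathcal E(0)=O(n^{-A})$, so these values of $r$ may be excluded.

Let $0<t\le1-s^2$ and $a=a^t$. For small $\alpha>0$,
$$\mathcal E(t-\alpha)=EF\big(a+(\sqrt{t-\alpha}-\sqrt t)\xi+\sqrt\alpha\,\tilde g\big).$$
Taylor's formula shows that $\mathcal E$ is locally Lipschitz, with left derivative
$$\mathcal E'(t)=\frac12\sum_{i=1}^n\Big(t^{-1/2}E\,DF(a)[\xi^i]-E\Lambda_i(\tilde g_i,\tilde g_i)\Big),\qquad\Lambda_i(v,v')=E\,D^2F(a)[v\mathbf 1_i,v'\mathbf 1_i]. \tag{A.12}$$

Fix $i$, and put $V=\sqrt t\sum_{|j-i|<m}\xi^j$ and $V'=\sqrt t\sum_{|j-i|<2m}\xi^j$. Write $\approx$ for equality up to an error $\prec\sigma^{-2}E\Theta_i^*$. Lemma A.3 allows the base point of a second derivative to be moved, because
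$$D^2F(a_1+h_1)[h,h']-D^2F(a_1)[h,h']=R(a_1,h_1+h')-R(a_1,h_1)-R(a_1+h_1,h').$$
Now $a-V$ is independent of $\xi^i$, the sequence $a-V'$ is independent of $(\xi^i,V)$, and $E\tilde x_i=0$. Therefore
$$\begin{aligned}E\,DF(a)[\xi^i]&\approx E\,DF(a-V)[\xi^i]+E\,D^2F(a-V')[\xi^i,V]\\&=E\,DF(a-V)[\tilde\xi^i-\tilde x_i\mathbf 1_i]+E\,D^2F(a-V')[\tilde\xi^i,\tilde V]\\&\approx\sqrt t\sum_{|j-i|<m}E\,D^2F(a)[\tilde\xi^i,\tilde\xi^j].\end{aligned} \tag{A.13}$$
In the last step the first-order term was removed by the zero-sum version of (A.6). Its integrand is $(1+U_i/\kappa)\Theta_i\prec\sigma^{-2}\Theta_i^*$.

Next the spreading is undone. By symmetry of $D^2F$,
$$D^2F(a)[\tilde\xi^i,\tilde\xi^j]-D^2F(a)[\tilde x_i\mathbf 1_i,\tilde x_j\mathbf 1_i]=D^2F(a)[\tilde\xi^i-\tilde x_i\mathbf 1_i,\tilde\xi^j]+D^2F(a)[\tilde\xi^j-\tilde x_j\mathbf 1_i,\tilde x_i\mathbf 1_i].$$
Let $\tilde U=n^{-1/2}+\sum_{|j-i|<m}\|\tilde x_j\|$, which is independent of $\omega^t$. The first arguments on the right are $(i,\tilde U)$-local and sum to zero. The sequence $\tilde x_i\mathbf 1_i$ is $\sqrt n\|\tilde x_i\|$ times a flat $(i,n^{-1/2})$-local sequence.

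By Lemma A.2, both terms are thus $\prec\sigma^{-1}\tilde U^3E_g[1/(\kappa d_i^2)]$. By (A.1) and (A.5), their expectations summed over $i$ and $j$ are $\prec\sigma^{-1}n^{-\gamma_3}E[1/\kappa]$.

What remains of the $i$th term in (A.12) is
$$\sum_{|j-i|<m,\ 1\le j\le n}E\Lambda_i(\tilde x_i,\tilde x_j)-E\Lambda_i(\tilde g_i,\tilde g_i),$$
and Lemma A.2 gives $\|\Lambda_i\|\prec\sigma^{-1}E[1/(\kappa d_i)]$. For $m\le i\le n-m$, apply (A.3) and (A.5). Each of the other $O(m)$ indices contributes $O(m\|\Lambda_i\|/n)$, and $1/d_i\le\sqrt n$. The total is again $\prec\sigma^{-1}n^{-\gamma_3}E[1/\kappa]$.

The errors in (A.13) are summed by Lemma B.3. Together with (A.11), this gives
$$|\mathcal E'(t)|\prec\frac{\mathfrak r_n(1+\Delta/s)}{\sqrt t\,(1-t)},\qquad\mathfrak r_n=\begin{cases}n^{-\gamma_3}&\text{in Case I},\\n^{-\gamma_3}+n^{-\gamma_4}/s&\text{in Case II}.\end{cases}$$
Integration over $(0,1-s^2]$ costs a factor $O(\log n)$. For $t>1-s^2$, the path $\omega^t$ is within $\prec s$ of $\omega^{1-s^2}$ outside an exceptional event. Since $\Phi(f+s)\le\mathbb 1\{f\le0\}\le\Phi(f)$, Lemma B.2 now yields
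$$\Delta\le B^c\big\{s+\mathfrak r_n(1+\Delta/s)\big\},$$
with $c$ independent of $s$.

Choose $s=4B^cn^{-\gamma_3}$ in Case I and $s=4B^cn^{-\gamma_4/2}$ in Case II. As $\gamma_4/2\le\gamma_3$, the coefficient of $\Delta$ on the right is at most $1/2$. Hence $\Delta\prec s$. $\square$

*Proof of Theorems 2.1 and 2.2.* Keep the final choice of $s$, take $\kappa=|f|+s$, and let $\omega=\omega^1$. A star marks quantities computed from the path $(S^0_{n,k})_k$.

The difference $\omega_k-(\mathcal B(b+x))_k$ involves only those heavy $i$ with $k\in J_i$, and each contributes at most $\|x_i\|$. By (A.1), their expected number is at most $2E[\ell_1\mathbb 1\{1\text{ heavy}\}]\le4$. By (B.1), their number is at most $2L^3$ for all $k$, outside an exceptional event.

Let $i(k)$ index the largest of these observations, with $i(k)=k$ if there is none. On the event (A.2),
$$|Y_k^*-Y_k|\prec U_{i(k)},\qquad|i(k)-k|\prec nU_{i(k)}^2 .$$
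On side $j$, let $k$ maximize $Y^*$ if $M_j^*\ge M_j$, and let it maximize $Y$ otherwise. In both situations $i=i(k)$ satisfies $|M_j^*-M_j|\prec U_i$ and $M_j-Y_k\prec U_i$, so that $d_i\prec U_i$.

Suppose exactly one of the inequalities $f^*\le0$ and $f\le0$ holds. Then some $i$ has $|f|\prec U_i$ and $d_i\prec U_i$. Hence either $|f|\le s$ or $1\prec\Theta_i(\omega,U_i)$. By (A.11) and Lemmas A.4 and B.3,
$$|P(f^*\le0)-P(f(\omega^1)\le0)|\prec s+\Delta+n^{-\gamma_3}(1+\Delta/s)\prec s .$$

Lemma A.4 replaces $\omega^1$ by $\omega^0$. Outside an exceptional event, $\Gamma$ oscillates by $\prec n^{-1/2}$ on every interval of length $1/n$. Lemma B.2 therefore replaces the maxima of $\omega^0$ by suprema of $\|\Gamma\|$, at a cost $\prec n^{-1/2}$.

Since $B^c=n^{c\sqrt{3/\rho}}$, Case I is Theorem 2.1. Case II, with $r'=0$ and $k_0=\lfloor ny\rfloor$, gives Theorem 2.2 for $2L^{-16}\le y\le1-2L^{-16}$.

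By (R1) and (A.4), the event that $\Xi$ lies outside the interior of this range is exceptional. Letting $r\to\infty$ shows that the corresponding event for $\hat k_n^*/n$ has probability $\prec s$. The remaining values of $y$ follow by monotonicity. $\square$

### A.3 Proof of Corollary 2.1 and Theorem 2.3

*Proof of Corollary 2.1.* Only the case $n\|\delta\|^2>n^{1/\rho}$ needs attention. Evaluating the CUSUM process at $k^*$ shows that $T_n\le r^2$ forces the detector computed from the errors alone to exceed a positive multiple of $n^{1/\rho}$. The same holds for $T$. Theorem 2.1 with $\delta=0$ and the Gaussian tail of $\sqrt T$ bound both probabilities as required. $\square$

*Proof of Theorem 2.3.* (a) Realize $\sqrt{T_n}$ as $M=\max_k\|\Gamma(k/n)\|$. Let the maximum be attained at $k$, and let $v=\Gamma(k/n)/M$. Almost surely, all limit points of $\Gamma(k/n)$ lie in a compact set of nonzero elements of the closed range of $C$. Thus $\liminf_n\langle Cv,v\rangle>0$.

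There is hence a constant $K$ such that, with probability at least $1/2$ for large $n$, one has $M\le K$ and $\langle Cv,v\rangle\ge1/K$, and all grid increments are at most $K\sqrt{\log n/n}$ in norm.

Given the grid values, $\langle v,\Gamma\rangle$ is on $[k/n,(k+1)/n]$ a Brownian bridge from $M$ to some $M-y$, where $0\le y\le K\sqrt{\log n/n}$. With $u=(n\log n)^{-1/2}$, it exceeds $M+u$ with probability $\exp\{-2nu(u+y)/\langle Cv,v\rangle\}$, which is bounded away from zero. Since always $T\ge T_n$,
$$\int_0^{K+1}\big[P(T_n\le r^2)-P(T\le r^2)\big]dr=E\big[\min\{\sqrt T,K+1\}-\min\{M,K+1\}\big]$$
is at least a positive multiple of $u$.

(b) Choose $p<p'<\min\{3,2+2\gamma\}$. Let $\varepsilon_i$ be the product of an $N(0,C)$ variable and an independent Pareto variable with tail index $p'$ and unit second moment. Since $\|\varepsilon_k-\varepsilon_1\|\le4\sqrt{nT_n}$,
$$P(\sqrt{T_n}>\log n)\ge P\Big(\|\varepsilon_1\|\le\sqrt n,\ \max_{2\le k\le n}\|\varepsilon_k\|>5\sqrt n\log n\Big).$$
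This is at least a positive multiple of $n^{1-p'/2}(\log n)^{-p'}$, whereas $P(\sqrt T>\log n)=O(1/n)$. $\square$

## B Technical lemmas

Two published inequalities are used. The first is Bernstein's inequality in Hilbert space, a consequence of Theorem 3.4 of Pinelis (1994). Independent centered $Z_i$ with $\|Z_i\|\le K$ and $\sum_iE\|Z_i\|^2\le V$ satisfy
$$P\Big(\Big\|\sum_iZ_i\Big\|\ge y\Big)\le2\exp\Big\{-\frac{y^2}{2V+2Ky/3}\Big\}.$$
Suppose instead that $Z_i$ is a centered function of $x_i$, with $\|Z_i\|\le2K$ and $\sum_iE\|Z_i\|^2=O(K^2)$. Splitting into residue classes modulo $m$ shows that
$$P\Big(\Big\|\sum_iZ_i\Big\|>L^3K\Big)\quad\text{decays faster than every power of }n. \tag{B.1}$$

The second is the concentration inequality of Esseen (1968). For a random vector $Z$ in $\mathbb R^D$ and $R>0$,
$$\sup_zP(\|Z-z\|\le R)\le C_DR^D\int_{\|v\|\le1/R}\big|Ee^{\mathrm i\langle v,Z\rangle}\big|\,dv. \tag{B.2}$$

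**Lemma B.1.** *For each $t\in[0,1]$, the following holds outside an exceptional event determined by $(x,g)$. One has $\|g(I)\|\le L\sqrt{|I|}$ for all $I$, and $\mathcal B(a+\sqrt{1-t}\,g)$ is regular for $a=a^t$ and for all its local modifications.*

*Proof. Step 1: decomposition and (R1).* The bound on $g$ follows from Gaussian tails. Let $\bar x_i$ be the centered version of $x_i\mathbb 1\{\|x_i\|\le u_0\}$, and put $w=\sqrt t\,\bar x+\sqrt{1-t}\,g$. By (B.1), it may be assumed that $\|w(I)\|\le2L^3u_I$ for all $I$. From (A.1) and (A.3), whenever $n|I|\ge B$,
$$\operatorname{Var}\langle v,\bar x(I)\rangle=|I|\big\{\langle Cv,v\rangle+O(L^3/B)\|v\|^2\big\}, \tag{B.3}$$
and the same holds for $w$.

Write $\xi-\bar x=\sum_i(\xi^i\mathbb 1\{i\text{ heavy}\}-E[\xi^i\mathbb 1\{i\text{ heavy}\}])+\sum_iE\xi^i$. For heavy $i$,
$$\|\xi^i(I)\|\le\|x_i\|\sqrt{n|I|/\ell_i}\le B^{-2}\sqrt{|I|}.$$
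For a fixed common block length $\ell$, the weights $q_i=\#(J_i\cap I)/\ell$ satisfy
$$\sum_iq_i^2\le\sum_iq_i\le2n|I|,\qquad\sum_i|q_i-\mathbb 1\{i\in I\}|\le\min\{3n|I|,4\ell\}\le\sqrt{12n|I|\ell}.$$
The $x_i$ are identically distributed. By (A.1), the first estimate bounds the sum of the second moments of the heavy terms by $2B^{-4}|I|$. Since $Ex_i=0$, the second gives $\|\sum_iE\xi^i(I)\|\le5B^{-2}\sqrt{|I|}$. Hence (B.1) shows that $\|(\xi-\bar x)(I)\|\le2L^3B^{-2}\sqrt{|I|}$ for all $I$, outside an exceptional event.

Every single $\xi^j$ or $\tilde\xi^j$ contributes at most $u_0+B^{-2}\sqrt{|I|}$ to an interval $I$. All paths in the lemma therefore have the form
$$\omega=\mathcal B(b+w+\zeta),\qquad\|\zeta(I)\|\le L^4\big(B^{-2}\sqrt{|I|}+u_0\big)\quad\text{for all }I. \tag{B.4}$$
This implies (R1). The exceptional events in the next steps depend only on $w$, so they serve for all $\zeta$ in (B.4) at once.

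*Step 2: (R2).* Fix $k$ with $\beta_k\ge1/B$. Divide the indices into blocks of length $\lfloor n^{1/4}\rfloor$, separated by gaps of length $m$. By (B.1), the $\bar x_j$ outside the blocks contribute at most $B^{-2}$ to $\omega_k$. The contribution of $\zeta$ is at most $L^5B^{-2}$.

Up to a deterministic shift, the rest of $\Pi\omega_k$ is a vector $Z$ made of a Gaussian term and independent centered block sums, each bounded by $2n^{1/4}u_0$. A centered real $V$ with $|V|\le1/2$ satisfies $|Ee^{\mathrm iV}|\le\exp(-EV^2/4)$.

The blocks contained in the shorter of $(0,k]$ and $(k,n]$ cover at least half of it and carry a constant weight of modulus at least $1/2$. By (B.3), there is thus a constant $C_1>0$ with
$$|Ee^{\mathrm i\langle v,Z\rangle}|\le\exp(-C_1\beta_k\|v\|^2),\qquad v\in\Pi H,\quad\|v\|\le B.$$
By (B.2) with $R=2\sqrt{\beta_k}/L$, the vector $Z$ falls in any given ball of radius $R$ with probability $O(L^{-D})=O(n^{-A-1})$. A union bound over $k$ proves (R2).

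*Step 3: one window.* Fix $I=(l,l']$ with $B^2u_0\le\sqrt{|I|}\le B^{-2}$, and suppose that $\max_IY\ge L^{-10}$. It will be shown that
$$\mathcal Z=\Big\{k\in I\colon Y_k\ge\max_IY-\sqrt{|I|}/B\Big\}$$
is covered by $L^c$ blocks of $\lfloor n|I|/B^2\rfloor$ integers.

Let $w'$ equal $w$ outside $(l-m,l'+m]$ and vanish inside, and let $v=(\mathcal B(b+w'))_l$. This vector is independent of $(w_j)_{j\in I}$. Step 1 gives $\|\omega_k-v\|\le L^cB^{-2}$ for $l\le k\le l'$. By (A.4),
$$\|\Pi v\|\ge L^{-18},\qquad\|v\|\le L^6. \tag{B.5}$$
Put $R_k=\langle v,w((l,k])\rangle$. By (B.4) and the restrictions on $|I|$,
$$Y_k^2-Y_l^2=\langle\omega_k+\omega_l,\omega_k-\omega_l\rangle=2R_k+O\big(L^cB^{-2}\sqrt{|I|}\big).$$
With $u=L^6\sqrt{|I|}/B$, it follows that $\mathcal Z\subset\{k\colon R_k\ge\max_IR-u\}$. Step 1 also gives $|R_{k+m}-R_k|\le u$.

Now condition only on a value of $v$ satisfying (B.5). For $J\subset I$ with $\sqrt{|J|}\ge u_0$, the centered variable $V=\langle v,w(J)\rangle$ has $EV^2\ge L^{-c}|J|$ by (B.3). Splitting into residue classes gives $EV^4\le L^c|J|^2$. The inequalities
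$$2EV_+=E|V|\ge\frac{(EV^2)^{3/2}}{(EV^4)^{1/2}},\qquad P(V>EV_+/2)\ge\frac{(EV_+)^2}{4EV^2}$$
yield $P(V>L^{-c}\sqrt{|J|})\ge L^{-c}$. There are thus an integer $N$ with $m<N\le L^cnu^2$ and an exponent $c_1$ such that
$$P(R_{k+N}-R_{k+m}>4u\mid v)\ge L^{-c_1}\qquad\text{whenever }l\le k\le l'-N.$$

For a level $y\in u\mathbb Z$ with $|y|\le nu$, let $k_1$ be the first $k\in I$ with $R_k\ge y$. Let $k_{j+1}$ be the first such $k\ge k_j+N$. On $\{k_j=k\}$, the increment $R_{k+N}-R_{k+m}$ is conditionally independent of the past.

Let $K=\lceil L^{c_1+1}\rceil$. The probability that $k_K+N\le l'$ and that none of the first $K$ such increments exceeds $4u$ is at most $e^{-L}$. Discard these events for all $I$ and $y$.

Choose $y$ with $\max_IR-3u<y\le\max_IR-2u$. An increment exceeding $4u$ would give $R_{k_j+N}>y+3u>\max_IR$, which is impossible. Hence $\mathcal Z\subset\{k\colon R_k\ge y\}$ is covered by at most $K$ blocks $[k_j,k_j+N)$, and the claim follows.

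*Step 4: (R3).* Let $N_0=\lfloor nB^{-4}\rfloor$ and $N_{j+1}=\lfloor N_j/B^2\rfloor$. A side is covered by $\prec1$ of its sub-blocks of $N_0$ integers.

Suppose the points within $\sqrt{N_j/n}$ of the side maximum are covered by $K_j$ sub-blocks of $N_j$ integers, each containing such a point. By Step 3, the analogous statement holds for $j+1$ with $K_{j+1}\le L^cK_j$, as long as $\sqrt{N_j/n}\ge B^2u_0$.

There are at most $1/\eta$ steps, and $(L^c)^{1/\eta}=B^c$. After the last step $N_j\prec1$. Intermediate values of $u$ cost a further factor $\prec1$. $\square$

**Lemma B.2.** *For $v\ge n^{-1/2}$, $P(|f(\omega^0)|\le v)\prec v$.*

*Proof.* Write $\omega=\omega^0$. It suffices to treat $|M_1-r|\le v$ and, in Case II, $|M_2-M_1-r'|\le v$.

Let $\psi$ be a nonzero real sequence with $\psi_0=\psi_n=0$. For $\ell\le D$, put $K^2=n\sum_k(\psi_k-\psi_{k-1})^2/\lambda_\ell$. Gaussian regression gives $\omega=\omega'+Z\psi\phi_\ell/K$, where $Z$ is standard normal and independent of $\omega'$. Each $M_j$ is convex in $Z$.

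If the path is regular and $\psi=1$ at the maximizer, then (A.4) shows that $|\partial M_j/\partial Z|\ge L^{-c}/K$ for at least one $\ell\le D$. A convex function with a derivative of at least this modulus lies within $v$ of a given number only on a set of measure at most $4vKL^c$. The choice $\psi_k=\min\{1,B\beta_k\}$ has $K\prec1$ and settles the claim for $M_1$.

For $M_2$, it is first shown that
$$P(M_2-Y_{k_0}\le u)\prec u,\qquad u\ge n^{-1/2}. \tag{B.6}$$
Embed $\omega$ in $\Gamma$, condition on $\omega_{k_0}$, and project $\Gamma(k_0/n+y)-\Gamma(k_0/n)$ onto $\omega_{k_0}/Y_{k_0}$. Outside an exceptional event, the projection is at least $\varsigma(W(y)-By)$ for $0\le y\le B^{-2}$. Here $\varsigma\ge L^{-c}$ and $W$ is a standard Brownian motion.

Passing from the grid to continuous time changes the maximum by $\prec n^{-1/2}$. The maximum of $W(y)-y$ over $[0,1]$ has a bounded density, so Brownian scaling gives (B.6).

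The event that $M_2$ is attained at $k_0$ has probability $\prec n^{-1/2}$ by (B.6). Otherwise the maximizer lies in $[k_0+N,k_0+2N)$ for some dyadic $N$. Take
$$\psi_k=\min\{1,\ (k-k_0)_+/N,\ B(n-k)/n\}.$$
Then $K\prec\sqrt{n/N}$, $\max_k\psi_k/K\prec\sqrt{N/n}$, and $M_1$ does not depend on $Z$.

By (R1), $M_2-Y_{k_0}\prec\sqrt{N/n}$ on the event considered. When $|Z|\le L$, a bound of this form holds for $\omega$ if and only if one holds for $\omega'$. Condition on $\omega'$, integrate over $Z$, and use (B.6). The resulting probability is $\prec v\sqrt{n/N}\sqrt{N/n}=v$. Summing over $N$ and $\ell$ completes the proof. $\square$

**Lemma B.3.** *Let $t\in[0,1]$, and let $\kappa=|f|+s'$ for any $s'\ge n^{-1/2}$. For $q=3,4$,*
$$\sum_{i=1}^nE\big[U_i^{q-3}\Theta_i(\omega^t,U_i)\big]\prec n^{-\gamma_q}E[1/\kappa(\omega^t)]+n^{-1}.$$

*Proof.* Fix $i$. For $l=1,\dots,m$, let $\mathcal F_l$ be generated by $g$ and the innovations $e_j$ with $|j-i|>4lm$. Let $\omega^{(l)}$ be the path $\omega^t$ with all $\xi^j$, $|j-i|\le(4l+1)m$, removed. This path is $\mathcal F_l$-measurable, and it differs from $\omega^t$ by at most
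$$V_l=U_i+\sum_{|j-i|\le(4l+1)m}\|x_j\|\le1.$$
Put
$$Z_l=\sum_{(4l-1)m\le|j-i|\le(4l+1)m}E[\|x_j\|^p\mid\mathcal F_l].$$
The summands of $V_l$ not represented in $Z_l$ are independent of $\mathcal F_l$. Hence $E[V_l^p\mid\mathcal F_l]\prec n^{-p/2}+Z_l$.

The variable $Z_l$ depends only on innovations whose distance from $i$ lies between $4lm$ and $(4l+2)m$. The events $A_l=\{Z_l\le2EZ_l\}\in\mathcal F_l$ are therefore independent, and each has probability at least $1/2$. All of them fail with probability at most $2^{-m}$. On $A_l$,
$$E[V_l^q\mid\mathcal F_l]\prec n^{-1-\gamma_q},\qquad P(V_l\le B^cn^{-1/2}\mid\mathcal F_l)\ge1/2. \tag{B.7}$$

Write $G=1/(\kappa d_i^2)$. Monotonicity and stability of $\Theta_i$ give
$$U_i^{q-3}\Theta_i(\omega^t,U_i)\le V_l^{q-3}\Theta_i(\omega^t,V_l)\prec V_l^{q-3}\Theta_i(\omega^{(l)},V_l)\le V_l^q\,G(\omega^{(l)}).$$
Both $\kappa$ and $d_i$ are at least $n^{-1/2}$. Thus $G(\omega^{(l)})\prec G(\omega^t)$ whenever $V_l\le B^cn^{-1/2}$. By the second part of (B.7), $G(\omega^{(l)})\prec E[G(\omega^t)\mid\mathcal F_l]$ on $A_l$.

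Take conditional expectations on $A_l$, use the first part of (B.7), and sum over $l$. Since $U_i^{q-3}\Theta_i\le1$,
$$E\big[U_i^{q-3}\Theta_i(\omega^t,U_i)\big]\prec n^{-1-\gamma_q}E\,G(\omega^t)+2^{-m}.$$
Summation over $i$, together with (A.5) and Lemma B.1, proves the lemma. $\square$

## References

[1] Aue, A., Rice, G. & O. Sönmez (2018). Detecting and dating structural breaks in functional data without dimension reduction. *Journal of the Royal Statistical Society, Series B* **80**, 509–529, with online supplement.

[2] Berkes, I., Gabrys, R., Horváth, L. & P. Kokoszka (2009). Detecting changes in the mean of functional observations. *Journal of the Royal Statistical Society, Series B* **71**, 927–946.

[3] Bücher, A. & C. Decker (2026). Simultaneous change-point inference for high-dimensional functional time series. Preprint, arXiv:2609.05077.

[4] Calvin, J.M., Hefter, M. & A. Herzwurm (2017). Adaptive approximation of the minimum of Brownian motion. *Journal of Complexity* **39**, 17–37.

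[5] Chen, L.H.Y. & Q.-M. Shao (2004). Normal approximation under local dependence. *The Annals of Probability* **32**, 1985–2028.

[6] Chernozhukov, V., Chetverikov, D. & Y. Koike (2023). Nearly optimal central limit theorem and bootstrap approximations in high dimensions. *The Annals of Applied Probability* **33**, 2374–2425.

[7] Esseen, C.G. (1968). On the concentration function of a sum of independent random variables. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete* **9**, 290–308.

[8] Götze, F. (1991). On the rate of convergence in the multivariate CLT. *The Annals of Probability* **19**, 724–739.

[9] Götze, F. & A.Yu. Zaitsev (2011). Estimates for the rate of strong approximation in Hilbert space. *Siberian Mathematical Journal* **52**, 628–638.

[10] Grill, J.-B., Valko, M. & R. Munos (2018). Optimistic optimization of a Brownian. *Advances in Neural Information Processing Systems* **31**; arXiv:1901.04884.

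[11] Hörmann, S. & P. Kokoszka (2010). Weakly dependent functional data. *The Annals of Statistics* **38**, 1845–1884.

[12] Jirak, M. (2013). On weak invariance principles for sums of dependent random functionals. *Statistics & Probability Letters* **83**, 2291–2296.

[13] Jirak, M. (2018). Rate of convergence for Hilbert space valued processes. *Bernoulli* **24**, 202–230.

[14] Kutta, T. & P. Kokoszka (2025). Prokhorov metric convergence of the partial sum process for reconstructed functional data. Preprint, arXiv:2506.21172.

[15] Nagaev, S.V. (1970). On the speed of convergence in a boundary problem, I and II. *Theory of Probability and Its Applications* **15**.

[16] Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. *The Annals of Probability* **22**, 1679–1706.

[17] Sharipov, O., Tewes, J. & M. Wendler (2016). Sequential block bootstrap in a Hilbert space with application to change point analysis. *Canadian Journal of Statistics* **44**, 300–322.

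[18] Zalesskii, B.A., Sazonov, V.V. & V.V. Ulyanov (1989). A precise estimate of the rate of convergence in the central limit theorem in Hilbert space. *Matematicheskii Sbornik* **180**, 1587–1613.
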